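# A Tale of Three Temperatures: Scaling Laws for the Closed Synthetic-Data Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data changes neural scaling laws. For a memorizing learner on Zipf data with exponent $\beta$, Dohmatob et al. (2024) proved that one round of training on $T$ samples, cut at rank $k$, gives test error of order $T^{-(1-1/\beta)}+k^{-(\beta-1)}$. We ask what becomes of this law when every model is fitted to the output of the previous one. We prove matching upper and lower bounds, jointly in the sample size, the cutoff, the number of generations and the fraction of real data, at every sampling temperature.

The law has a phase transition at temperature one. Below it, purely synthetic training collapses in order $\log\log T$ generations. At temperature one, we determine the effective sample size for any data distribution and training schedule. Above it, the loop matches a learner that has stored all past real data, until it holds order $T/\log T$ tokens. We also show that no decoding rule restricted to its training tokens does better.

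## 1 Introduction

Text written by one generation of models enters the training data of the next. What survives depends on how much data is drawn, how much of it is real, and how the models are sampled.

**Scaling Laws.** Hutter (2021) derived a scaling law for a learner that memorizes its training set. Tokens follow the Zipf law
$$p_i=i^{-\beta}/\zeta(\beta),\qquad i=1,2,\dots,\qquad \beta>1, \tag{1}$$
and $T$ clean samples give test error of order $T^{-c}$. Throughout, $c:=1-1/\beta$.

**Model Collapse.** Recursive training erodes rare events (Shumailov et al., 2023). Dohmatob et al. (2024, Theorem 2.1) quantified this: training on (1) cut at rank $k$ gives the double scaling law
$$E_{test}\asymp T^{-c}+k^{-(\beta-1)}. \tag{2}$$
In that theorem the generator is a prescribed distribution and is used once. In a training loop it is estimated from a finite sample, distorted by decoding, and fed back. This leads to our question.

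> *Which scaling law holds after $n$ generations of a loop in which each generator is learned from the last?*

**Summary of Main Contributions.** Let $\pi$ be the fraction of fresh real data and $\tau$ the sampling temperature.

***(1) A Closed-Loop Scaling Law.*** Theorem 2.1 extends (2) to $E_{test}\asymp S_\tau^{-c}+(k^\beta+\pi T)^{-c}$. The effective sample size $S_\tau$ is explicit and takes different forms for $\tau<1$, $\tau=1$ and $\tau>1$.

***(2) Exact Constants at Unit Temperature.*** Theorem 2.3 treats arbitrary distributions and schedules. For Zipf data it gives the leading constant. It also shows that the error grows like $n^c$, where Dohmatob et al. informally predicted linear growth.

***(3) A Capacity Bound for All Decoders.*** No generator supported on its training set can push the error below order $(T/\log T)^{-(\beta-1)}$ (Theorem 3.1).

***(4) An Optimal Mitigation.*** Every fixed $\tau>1$ is optimal up to constants among such generators (Corollary 3.2). With one real sample per generation on average, the long-run exponent in $T$ is $\beta-1$, up to a logarithmic factor. The clean exponent is $(\beta-1)/\beta$.

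**Related Work.** Besides (2), the closest result is that of Suresh et al. (2024). They bound the probability that a token is lost when $\tau=1$, $\pi=0$, $k=\infty$ and all sample sizes are equal. Summed over (1), their bounds already yield the order $(n/T)^c$ for $n\lesssim\sqrt T$. Their lower bound carries a factor $1-3Tp_i^2-3np_i$, which makes it vacuous on the relevant tokens for $n\gg\sqrt T$. Theorem 2.3 removes this restriction and allows real data, cutoffs and varying sizes. Its upper bound extends their iteration of $x\mapsto1-e^{-x}$.

Riis (2026), Gilestro (2026) and Le (2026) treat the unit-temperature loop as a Wright–Fisher process. Benati et al. (2026) describe sharpening at low temperature and use high-temperature samples against collapse. To our knowledge, no earlier work proves closed-loop scaling laws for $\tau\neq1$ or the capacity bound. Appendix A gives further attributions.

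## 2 An Infinite Memory Model in a Closed Loop

### 2.1 How Is the Data Generated?

Fix a cutoff $k\in\{1,2,\dots,\infty\}$ and put $\gamma=1/\tau$. The dataset $\mathcal D_0$ consists of $T$ iid draws from $p$. Let $N_{t,i}$ count token $i$ in $\mathcal D_t$. The generator fitted to $\mathcal D_t$ is its empirical distribution, tempered and cut:
$$g_{t,i}=\frac{N_{t,i}^{\gamma}\,1[i\le k]}{Z_t},\qquad Z_t=\sum_{j\le k}N_{t,j}^\gamma .$$
Each of the $T$ samples of $\mathcal D_{t+1}$ is independently *real* (drawn from $p$) with probability $\pi$, and otherwise *synthetic* (drawn from $g_t$). Its conditional law is thus
$$q_{t+1}=\pi p+(1-\pi)g_t,\qquad q_0=p.$$
If $\mathcal D_t$ has no token of rank at most $k$, the generator emits a blank symbol, which is then treated as having rank $0$.

The Hutter learner answers correctly exactly on the tokens it has seen. Its test error at generation $n$ is
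$$E_n=\sum_{i\ge1}p_i\,\mathbb P(N_{n,i}=0).$$
Constants in $\lesssim$ and $\asymp$ depend only on $\beta$ and $\tau$. We read $\pi\log(1/\pi)$ as $0$ at $\pi=0$.

### 2.2 A Scaling Law with Three Phases

**Theorem 2.1 (Closed-Loop Scaling Law).** *Fix $\beta>1$ and $\tau>0$. There is $\kappa>0$ such that for all large $T$, uniformly over $1\le n\le\exp(T^\kappa)$, $1\le k\le\infty$ and $\pi\in\{0\}\cup[1/T,1/2]$,*
$$E_n\asymp S_\tau^{-c}+(k^\beta+\pi T)^{-c},$$
*where*
$$S_\tau=\begin{cases}T^{\tau^n}+\pi T,&\tau<1,\\[2pt] 1+T/n+\pi T\log(1/\pi),&\tau=1,\\[2pt] \min\{T+\pi nT,\ (T/\log T)^\beta\},&\tau>1.\end{cases}$$

Taking $n=1$, $\tau=1$ and $\pi=0$ gives the rate (2). Allowing $\pi>0$ gives both stages of the grokking law of Dohmatob et al. (2024, Theorem 3.2).

**Corollary 2.2 (Time to Collapse).** *Let $\pi=0$ and $k=\infty$. For $\tau<1$, the error reaches constant order after $\log\log T/\log(1/\tau)+O(1)$ generations. For $\tau=1$ this takes order $T$ generations. For $\tau>1$ the error remains of order $T^{-c}$ for $\exp(T^\kappa)$ generations.*

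### 2.3 An Effective Sample Size at Unit Temperature

Now let $\tau=1$, and let generation $t$ have its own size $T_t\geq1$ and real fraction $\pi_t\in[0,1]$, with $\pi_0=1$. Put $f_T(a)=T(1-e^{-a/T})$ and define
$$a_n=T_n,\qquad a_{t-1}=f_{T_{t-1}}\big((1-\pi_t)a_t\big),\qquad S=\sum_{t=0}^n\pi_ta_t. \tag{3}$$

**Theorem 2.3 (Distribution-Free Law).** *Let $p$ be any distribution on the positive integers with $P_k:=\sum_{j\le k}p_j>0$. For every $n$, every schedule and every $i\le k$,*
$$(1-p_i/P_k)^{S+\log(1+S)+4}\ \le\ \mathbb P(N_{n,i}=0)\ \le\ e^{-Sp_i}.$$

So the entire history is worth about $S$ clean samples, and $S$ does not depend on $p$. The setting of (2) is the limit $T_0\to\infty$ with $n=1$ and $\pi_1=0$, where $S\to T_1$.

**Corollary 2.4 (Sharp Constants).** *Let $p$ be as in (1), $\tau=1$ and $k=\infty$.*

*(A) Uniformly over schedules, as $S\to\infty$,*
$$E_n\sim C_\beta S^{-c},\qquad C_\beta=\frac{\Gamma(c)}{\beta\,\zeta(\beta)^{1/\beta}}.$$

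*(B) If $\pi_t=0$ for $t\ge1$, then $\frac12\sum_{t=0}^nT_t^{-1}\le S^{-1}\le\sum_{t=0}^nT_t^{-1}$.*

*(C) If all $T_t=T$ and $\pi_t=\pi\le1/2$ for $t\geq1$, then $S\asymp T/n+\pi T\log(1/\pi)$ for all $n\ge1$. As $n\to\infty$ and $\pi\to0$ at any relative rate,*
$$S\sim 2T\big(1/n+\pi\log(1/\pi)\big).$$

Without real data, this gives $E_n\sim C_\beta(n/2T)^c$ for $1\ll n\ll T$. If the first $n$ datasets have size $T_0\ge n$ and the last has size $T$, the error is of order $T^{-c}+(n/T_0)^c$. This corrects the expression $T^{-c}+nT_0^{-c}$ behind the informal Theorem 2.4 of Dohmatob et al. (2024). Scaling is lost when $n\gg T_0/T$, rather than when $n\gg(T_0/T)^c$.

## 3 Mitigating Model Collapse via Temperature

### 3.1 What Can Any Decoder Achieve?

Call a sequence of generators *admissible* if $g_t$ gives no mass to non-blank tokens absent from $\mathcal D_t$. It may otherwise depend on the whole history, and even on $p$.

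**Theorem 3.1 (Capacity of the Loop).** *For large $T$, all admissible generators, all $n\geq0$ and all $\pi\in[0,1]$,*
$$E_n\gtrsim(T+\pi nT)^{-c}+(T/\log T)^{-(\beta-1)}.$$

The first term is the error of a learner that keeps every real sample. The second has the form of the cutoff term in (2), with $k=T/\log T$. This cutoff comes from the loop itself: a token needs order $\log T$ copies to be transmitted reliably.

### 3.2 High Temperature Is Optimal

Theorems 2.1 and 3.1 together give the following.

**Corollary 3.2.** *Let $k=\infty$, with the other parameters as in Theorem 2.1.*

*(A) **Every Generation.** For each fixed $\tau>1$, the error $E_n$ is within a constant factor of the best achievable by admissible generators.*

*(B) **The Long Run.** If $\pi\ge1/T$ and $n\ge T^\beta$, then*
$$E_n\asymp\begin{cases}(\pi T)^{-c},&\tau<1,\\ (\pi T\log(1/\pi))^{-c},&\tau=1,\\ (T/\log T)^{-(\beta-1)},&\tau>1.\end{cases}$$

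In the last case, a mostly synthetic dataset is polynomially better than a clean one of the same size. Flattening moves samples from frequent tokens to rare ones, so the dataset retains tokens collected over many generations.

## 4 Conclusion

The double scaling law persists in a closed loop, with a sample size governed by temperature. In the long run, synthetic data adds at most a constant factor to the fresh real data below temperature one, and a factor $\log(1/\pi)$ at temperature one. Above it, synthetic data acts as an order-optimal memory.

These are theorems about the Hutter model, and we report no experiments. In this model labels are copied exactly and generators never invent tokens, so high temperature has no cost in accuracy. A neural generator may pay such a cost. We also keep $\tau$ fixed as $T$ grows, which leaves the window $\tau\to1$ open.

## Appendix A. Prior Work

**Model Collapse.** Seddik et al. (2024) study total collapse and real-data mixing for categorical models. Gerstgrasser et al. (2024) show that accumulating data prevents collapse. Our high-temperature loop matches accumulation, up to its capacity, with datasets of fixed size. Kanabar and Gastpar (2026) study minimax risk in recursive distribution estimation. Gilestro (2026) computes the stationary heterozygosity at $\tau=1$ and finds that it depends essentially on the count $\pi T$. Corollary 2.4 shows that test error also depends on the fraction, through $\log(1/\pi)$.

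**Population Genetics.** Tracing ancestors backwards, as in Appendix C, is the coalescent method (Kingman, 1982). The term $2\pi T\log(1/\pi)$ is what the allele count of Ewens (1972) suggests. Temperature $\tau>1$ is a form of selection favoring rare types. The idea of balancing arrivals against losses under such selection goes back to Wright (1939); see Czuppon and Billiard (2022). Power-law occupancy asymptotics are due to Karlin (1967).

## Appendix B. A Common Reduction

Splitting the sums at $i\asymp s^{1/\beta}$ gives, for $s\ge1$,
$$\sum_{i:\,p_i\le1/s}p_i\asymp s^{-c},\qquad \sum_i\min(1,sp_i)\asymp s^{1/\beta},\qquad\sum_ip_i\min\Big(1,\frac1{sp_i}\Big)\asymp s^{-c}. \tag{4}$$
In particular $\sum_ip_ie^{-sp_i}\lesssim s^{-c}$ for all $s>0$.

For $n\ge1$, a token $i>k$ is absent from $\mathcal D_n$ with probability $(1-\pi p_i)^T$. This is at most $e^{-\pi Tp_i}$, and at least $1/2$ when $i^\beta\ge2\pi T$. Hence these tokens contribute $\asymp(k^\beta+\pi T)^{-c}$ to $E_n$. Theorem 2.1 therefore follows from the two bounds
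$$H_n:=\sum_{i\le k}p_i\,\mathbb P(N_{n,i}=0)\lesssim S_\tau^{-c},\qquad E_n\gtrsim S_\tau^{-c}. \tag{5}$$

## Appendix C. Proofs for Unit Temperature

### C.1 Proof of Theorem 2.3

**Upper Bound.** Given the past, $i$ is absent from $\mathcal D_n$ with probability at most $e^{-a_nq_{n,i}}$. For $i\le k$ we have $q_{t,i}\ge\pi_tp_i+(1-\pi_t)N_{t-1,i}/T_{t-1}$. For $N\sim\mathrm{Bin}(T,q)$ and $b\geq0$ we have $\mathbb Ee^{-bN/T}\le e^{-qf_T(b)}$. Therefore
$$\mathbb Ee^{-a_tq_{t,i}}\le e^{-\pi_ta_tp_i}\,\mathbb Ee^{-a_{t-1}q_{t-1,i}}.$$
Iterating down to $q_0=p$ gives $e^{-Sp_i}$.

**Lower Bound for $k=\infty$.** Each synthetic sample copies a uniformly chosen parent in the previous dataset. Let $L_t$ be the number of samples in $\mathcal D_t$ that are ancestors of $\mathcal D_n$, with $L_n=T_n$. Let $A$ be the total number of real samples among these ancestors. Their tokens are iid from $p$ and independent of the genealogy. By Jensen's inequality,
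$$\mathbb P(N_{n,i}=0)=\mathbb E(1-p_i)^A\ge(1-p_i)^{\mathbb EA}.$$

The ancestors in $\mathcal D_t$ are determined by later generations. So, given $L_t$, the number of synthetic ones is $\mathrm{Bin}(L_t,1-\pi_t)$. If $j\ge1$ samples choose among $T$ parents, the expected number of distinct parents is
$$1+(T-1)\big(1-(1-1/T)^{j-1}\big)\le1+f_T(j-1).$$
This is trivial for $T=1$. Otherwise it uses $1-1/T\ge e^{-1/(T-1)}$ and $f_{T-1}\le f_T$.

Extend $f_T$ by $f_T(y)=y$ for $y<0$. It remains concave and nondecreasing, and the bound now covers $j=0$. Thus
$$\mathbb EL_{t-1}\le1+f_{T_{t-1}}\big((1-\pi_t)\mathbb EL_t-1\big),$$
and backward induction gives $\mathbb EL_t\le a_t+1$.

Note that $a_{t-1}\le e^{-\pi_t}a_t$. If some $a_s\le1$, take the largest such $s$. Generations $0,\dots,s$ contain at most $L_s$ real ancestors, and $\mathbb EL_s\le2$. In all cases,
$$\mathbb EA\le2+S+\sum_{t:\,a_t>1}\pi_t.$$
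Indices with $a_t>1+S$ contribute at most $1$ to the last sum, by (3). The remaining indices form an interval $[u,v]$, possibly empty. They contribute at most $\pi_u+\log(a_v/a_u)\le1+\log(1+S)$. Hence $\mathbb EA\le S+\log(1+S)+4$.

**Lower Bound for Finite $k$.** Condition on the positions of the real samples of rank above $k$, and delete those samples. What remains is a loop without a cutoff. Its source is $(p_i/P_k)_{i\le k}$, its sizes are $T_t'\le T_t$, and its real fractions are
$$\pi_t'=\frac{\pi_tP_k}{1-\pi_t+\pi_tP_k}\le\pi_t.$$
An empty generation ends all ancestral lines. The preceding argument covers this with $f_0=0$ on $[0,\infty)$.

It remains to check that $S$ is nondecreasing in each $T_t$ and $\pi_t$. Write $S=\Phi_n(T_n)$, where $\Phi_0(a)=a$ and
$$\Phi_t(a)=\pi_ta+\Phi_{t-1}\big(f_{T_{t-1}}((1-\pi_t)a)\big).$$
By induction each $\Phi_t$ is nondecreasing and $1$-Lipschitz. Both monotonicity claims follow. ∎

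### C.2 Proof of Corollary 2.4

**(A)** Substitute $i=(s/\zeta(\beta))^{1/\beta}x$ and apply dominated convergence, with majorant $\min(1,x^{-\beta})$. Both $\sum_ip_ie^{-sp_i}$ and $\sum_ip_i(1-p_i)^s$ are then asymptotic to
$$s^{-c}\zeta(\beta)^{-1/\beta}\int_0^\infty x^{-\beta}e^{-x^{-\beta}}dx=C_\beta s^{-c}.$$
Now apply Theorem 2.3.

**(B)** The function $\theta(y)=(1-e^{-y})^{-1}-y^{-1}$ satisfies $\frac12\le\theta(y)\le\min(1,\frac12+\frac y{12})$. Sum the identity $1/f_T(a)=1/a+\theta(a/T)/T$ along (3).

**(C)** Put $r=1-\pi$, $u_j=a_{n-j}/T$ and $B_j=\sum_{l=0}^jr^l$. Then
$$\frac ST=\pi\sum_{j<n}u_j+u_n,\qquad \frac{r^j}{u_j}=1+\sum_{l=1}^jr^l\theta(ru_{l-1})\in[B_j/2,B_j].$$
Since $r^j=B_j-B_{j-1}$ and $r^j/B_j\le1/(j+1)$, we have $\sum_{j<n}r^j/B_j=\log B_n+O(1)$. Hence $\sum_{j<n}u_j\asymp1+\log B_n$. The upper bound on $\theta$ now gives $r^j/u_j=B_j/2+O(1+\log B_j)$. Consequently
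$$\sum_{j<n}u_j=2\log B_n+O(1),\qquad B_n\asymp\min(n,1/\pi).$$

If $\pi n\le1$, then $u_n\asymp1/n$, and $\pi\log(1/\pi)-\pi\log n$ lies in $[0,1/n]$. If moreover $\pi n\to0$ and $n\to\infty$, this difference is $o(1/n)$ and $u_n\sim2/n$.

If $\pi n$ is bounded below, then $u_n$ and $1/n$ are $O(\pi)$, and $\log B_n=\log(1/\pi)+O(1)$.

These cases give the order of $S$. Passing to subsequences gives the asymptotic equivalence. ∎

### C.3 Proof of Theorem 2.1 for $\tau=1$

By (C), $S_1\asymp1+S$. Theorem 2.3 and (4) give $H_n\lesssim(1+S)^{-c}$.

For a small constant $\varepsilon$, every token with $p_i\le\varepsilon/(1+S)$ is absent with probability at least $1/2$. For $i\le k$ this follows from Theorem 2.3 and $P_k\ge p_1$. For $i>k$ it follows from $\pi T\le S$. Now (4) gives (5). ∎

## Appendix D. Proof of Theorem 2.1 for $\tau<1$

Here $\gamma>1$. Write $\hat p_{t,i}=N_{t,i}/T$.

**Upper Bound.** Fix $i\le k$. Since $\sum_j\hat p_{t,j}^\gamma\le1$, we have $q_{t+1,i}\ge\hat p_{t,i}^\gamma/2$. Put $x_0=p_i/2$ and $x_{t+1}=x_t^\gamma/4$. Then $q_{0,i}=2x_0$, and $\hat p_{t,i}\ge x_t$ implies $q_{t+1,i}\ge2x_{t+1}$.

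When $q_{t,i}\ge2x_t$, Chebyshev's inequality bounds the conditional probability of $\hat p_{t,i}<x_t$ by $2/(Tx_t)$. Since $x_{t+1}\le x_t/4$, summing gives $\mathbb P(N_{n,i}=0)\le3/(Tx_n)$.

With $b=4^{-1/(\gamma-1)}$ we have $bx_{t+1}=(bx_t)^\gamma$. So $Tx_n\ge y^{\gamma^n}$, where $y=bp_iT^{\tau^n}/2$, and therefore $\mathbb P(N_{n,i}=0)\le\min(1,3/y)$. This probability is also at most $e^{-\pi Tp_i}$. By (4), $H_n\lesssim S_\tau^{-c}$.

**Lower Bound.** We first keep the normalizer away from zero. Put $z=p_1/2$, $\rho=3/4$ and $B=z^{-\gamma}$. Call a distribution $v$ *peaked* if $v_1\ge z$ and $v_j\le\rho v_1$ for all $j\ne1$. If $\hat p_t$ is peaked, then
$$g_{t,1}\ge\frac z{z+\rho^{\gamma-1}(1-z)}>z,\qquad g_{t,j}\le\rho^\gamma g_{t,1}\ \ (j\ne1),\qquad g_{t,j}\le B\hat p_{t,j}^\gamma.$$
Also $p_1=2z$, and $p_j\le p_1/2$ for $j\ne1$. So there is a constant $\varepsilon>0$ such that every distribution within sup-distance $\varepsilon$ of $p$, or of such a $q_{t+1}$, is peaked. Decrease $\varepsilon$ so that
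$$B(3\varepsilon)^\gamma\le\varepsilon,\qquad 3eL\varepsilon\le1/8,\qquad\text{where }L=(4B)^{1/(\gamma-1)}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\|\hat p_t-q_t\|_\infty>\varepsilon)\le2e^{-T\varepsilon^2/2}$. Take $\kappa\le1/2$. With probability $1-o(1)$, no such deviation occurs for $t<n$, and all these $\hat p_t$ are peaked. Fix $i$ with $p_i\le\varepsilon/S_\tau$. On this event, induction gives $\hat p_{t,i}\le3\varepsilon$ for all $t<n$.

Let $r=\min(n,\lceil\log_\gamma\log T\rceil)$ and $s=n-r$. By Chernoff's bound, outside a further event of probability $r/T$,
$$\hat p_{t,i}\le2q_{t,i}+(\log T)/T\qquad(s\le t<n).$$
Put $y_t=L\hat p_{t,i}$ and $d=4L(\log T)/T$. Since $\pi Tp_i\le\varepsilon$, we get $y_t\le(y_{t-1}^\gamma+d)/2\le\max(y_{t-1}^\gamma,d)$ for $s<t<n$. Hence
$$Tq_{n,i}\le\varepsilon+Ty_{n-1}^\gamma\le\varepsilon+\max\big\{(T^{\tau^r}y_s)^{\gamma^r},\,Td^\gamma\big\}.$$

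Here $Td^\gamma=o(1)$. If $r=n$, then $T^{\tau^n}y_0\le L(2\varepsilon+T^{\tau-1}\log T)\le1/8$. If $r<n$, then $T^{\tau^r}\le e$, so $T^{\tau^r}y_s\le3eL\varepsilon\le1/8$.

Thus $Tq_{n,i}\le1/4$ with probability $1-o(1)$, and $\mathbb P(N_{n,i}=0)\ge1/2$. Now (4) gives (5). ∎

## Appendix E. Proof of Theorem 3.1

A token that never occurs as a real sample is absent from $\mathcal D_n$. This has probability at least $1-(T+\pi nT)p_i$, so (4) gives the first term.

For the second, let $V_t$ be the number of distinct non-blank tokens in $\mathcal D_t$. New tokens come only from real samples. By (4), the expected number of new tokens in a generation, and also $\mathbb EV_0$, is at most some $R\lesssim T^{1/\beta}$.

If $V_t\geq1$, Jensen's inequality bounds the conditional expected number of lost tokens from below:
$$\sum_{i\geq1:\,N_{t,i}>0}(1-q_{t+1,i})^T\ge V_t(1-1/V_t)^T.$$
In all cases this number is at least $\phi(V_t)-1$, where $\phi(v)=ve^{-2T/v}$ and $\phi(0)=0$. The function $\phi$ is convex and increasing. So $v_t=\mathbb EV_t$ satisfies
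$$v_{t+1}\le v_t-\phi(v_t)+R+1.$$

At $\bar v=4T/(c\log T)$ we have $\phi(\bar v)=\bar vT^{-c/2}\ge R+1$ for large $T$. By induction, $v_t\le\bar v+R+1\le2\bar v$ for all $t$. With probability at least $1/2$, then, $V_n\le4\bar v$. On that event the missing mass is at least $\sum_{i>4\bar v}p_i\gtrsim(T/\log T)^{-(\beta-1)}$. ∎

## Appendix F. Proof of Theorem 2.1 for $\tau>1$

Here $\gamma<1$. Theorem 3.1 supplies the lower bound in (5), so it remains to bound $H_n$.

Tokens interact through the normalizer $Z_t$. We compare their counts with independent chains, and then show that the number of distinct tokens stays low enough for the comparison to hold.

### F.1 The Count of a Single Token

For $m>0$ put $\nu(x)=m^{1-\gamma}x^\gamma$. Let $\mathbb P^m_x$ be the law of the chain
$$X_0=x\in[0,\infty),\qquad X_{t+1}=\Pi_{t+1}(\nu(X_t)),$$
where the $\Pi_t$ are independent unit-rate Poisson processes. The chain is monotone in $x$ and $m$, and $0$ is absorbing. Jensen's inequality gives
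$$\mathbb E^m_xX_t\le m(x/m)^{\gamma^t}. \tag{6}$$
Put $\ell=\lceil m\rceil$. Below, $c_0\in(0,1)$ is a sufficiently small constant depending only on $\gamma$.

**Lemma F.1.** *Fix $\eta\in(0,1/2)$. For large $m$:*

*(a) $\mathbb P^m_1(X_t=0)\le1/m$ for $t\le e^{c_0m}$, and $\mathbb P^m_x(X_t=0)\le te^{-2c_0m}$ for $x\ge m$.*

*(b) $\mathbb E^m_1X_\ell^\gamma\ge m^\gamma(1-O(1/m))$ and $\mathbb E^m_1X_\ell^2\le2m^2$.*

*(c) $\mathbb P^m_1(X_{\ell+1}\ge(1+\eta)m)\ge e^{-9\eta^2m}$.*

*Proof.* (a) Let $G_t$ be the event that $X_{s+1}\ge\nu(X_s)/2$ for all $s<t$. Step $s$ fails with conditional probability at most $e^{-\nu(X_s)/8}$. On $G_t$,
$$X_t/m\ge2^{-1/(1-\gamma)}(X_0/m)^{\gamma^t}.$$
If $X_0\ge m$, this gives $\nu(X_t)\gtrsim m$ at all times. If $X_0=1$, it does so for $t\ge t_0=\lceil\log_{1/\gamma}\log m\rceil$, and before that $\nu(X_t)\ge m^{1-\gamma}$. Hence $\mathbb P(G_t^c)\le te^{-2c_0m}$ in the first case. In the second case we add $t_0e^{-m^{1-\gamma}/8}$, and the total is at most $1/m$ for $t\le e^{c_0m}$.

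(b) For $y\geq1$ we have $\frac1y\le\frac1{y+1}+\frac3{(y+1)(y+2)}$. So a Poisson variable $Y$ of mean $\mu$ satisfies $\mathbb E[Y^{-1};Y\ge1]\le\mu^{-1}+3\mu^{-2}$.

Put $u_t=\mathbb E^m_1[m/X_t;G_t]$. For $t\ge t_0$, this bound and Jensen's inequality give $u_{t+1}\le(1+O(1/m))u_t^\gamma$. Since $u_{t_0}\le m$, we obtain $u_\ell\le1+O(1/m)$. Applying $y^\gamma\ge1+\gamma-\gamma/y$ to $y=X_\ell/m$ on $G_\ell$ proves the first claim.

The second follows by induction from $\mathbb EX_{t+1}^2\le m+m^{2-2\gamma}(\mathbb EX_t^2)^\gamma$.

(c) By Markov's inequality,
$$\mathbb P^m_1(X_\ell\ge(1-\eta)m)\ge\mathbb P(G_\ell)-(1-\eta)u_\ell\ge\eta/2.$$
On that event $\nu(X_\ell)\ge(1-\eta)m$. By Stirling's formula, a Poisson variable of mean $(1-\eta)m$ is at least $(1+\eta)m$ with probability at least $e^{-mI-O(\log m)}$. Here $I=(1+\eta)\log\frac{1+\eta}{1-\eta}-2\eta\le8\eta^2$. ∎

Extinction is exponentially unlikely in $m$. The next lemma shows that a bounded change in $m$ alters its probability by only a constant factor, even over long periods.

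**Lemma F.2.** *For each $B>0$ there is $b=b(B,\gamma)>0$ such that, for large $m$, $m\le x\le2m$ and $1\le t\le e^{c_0m}$,*
$$\mathbb P^{m+B}_x(X_t=0)\ge b\,\mathbb P^m_x(X_t=0).$$

*Proof.* Put $\lambda=\gamma^{-1/2}>1$ and $\vartheta=\lambda^{-1/(1-\gamma)}<1$. Call a state $y$ *low* if $y<\vartheta m$, and *high* otherwise. Low states satisfy $\lambda y\le\nu(y)\le m$. High states satisfy $\nu(y)\ge\lambda\vartheta m$ and $\nu'(y)\le\sqrt\gamma$. An *excursion* is a maximal run of low states.

Put $J=\lceil3/c_0\rceil$ and let $C$ be a large constant. Under $\mathbb P_x^m$, each of the following properties of the path up to time $t$ fails with probability at most $e^{-3m}$.

1. *All states are at most $Cm$.* From such a state, the next one exceeds $Cm$ with probability at most $\exp((e-1)C^\gamma m-Cm)\le e^{-4m}$.

2. *There are at most $J$ excursions.* A high state is followed by a low one with probability at most $e^{-2c_0m}$. So $J$ excursions start with probability at most $(te^{-2c_0m})^J\le e^{-3m}$.

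3. *On each of the first $J$ excursions, $\sum_s\nu(X_s)\le Cm$.* Choose $\sigma\in(0,1)$ with $\xi=1-e^{-\sigma}-\sigma/\lambda>0$. From the start $s_0$ of an excursion until the next high state, the process
$$\exp\Big(-\sigma X_s+\xi\sum_{r=s_0}^{s-1}\nu(X_r)\Big)$$
is a supermartingale with initial value at most $1$. It exceeds $e^{4m}$ with probability at most $e^{-4m}$. Otherwise the sum over the excursion is at most $5m/\xi+m$.

Since $\mathbb P^m_x(X_t=0)\ge e^{-\nu(x)}\ge e^{-2m}$, paths with all three properties carry at least half of the extinction probability. Fix such a path with $X_t=0$.

Drive the chain with parameter $m+B$ by the same Poisson processes, and write it as $X+\Delta$. By independence of Poisson increments, conditionally on the whole path $X$, the process $\Delta$ is Markov with $\Delta_0=0$ and
$$\Delta_{s+1}\sim\mathrm{Poisson}\big((1+h)\nu(X_s+\Delta_s)-\nu(X_s)\big),\qquad h=(1+B/m)^{1-\gamma}-1\le B/m.$$

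When $X_s$ is high, this mean is at most $\gamma^{1/4}\Delta_s+CB$. Along a high run started with $\Delta=0$, its expectation therefore stays below $C'=CB/(1-\gamma^{1/4})$. By Jensen's inequality, $\Delta=0$ at the start of the next excursion with probability at least $e^{-C'}$.

It then remains $0$ through that excursion, including the step that leaves it, with probability at least $\exp(-h\sum_s\nu(X_s))\ge e^{-CB}$. So $\Delta_t=0$ with conditional probability at least $e^{-J(C'+CB)}$. ∎

### F.2 The Early Stage

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-T^a)$ for a constant $a>0$. Only finitely many such constants occur. We take $\kappa$ smaller than all of them, so that union bounds over generations are allowed.

Let $K_t$ be the number of distinct tokens of rank at most $k$ in $\mathcal D_t$. W.o.p. $\mathcal D_0$ contains token $1$ and each later dataset contains a synthetic sample, so no blank is emitted. We will also use the following fact.

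(∗) *If a set of generations contains at most $s$ real samples in expectation, where $s\ge T$, then w.o.p. those samples contain $O(s^{1/\beta})$ distinct tokens.*

Indeed, the number of real samples of rank above $s^{1/\beta}$ is a sum of independent indicators with mean $O(s^{1/\beta})$, and Chernoff's bound applies.

Suppose first that $T+\pi nT\le T^{(1+\beta)/2}$. By (∗), w.o.p. $K_t\lesssim T^{1-c/2}$ for all $t\le n$. Hölder's inequality gives $Z_t\le K_t^{1-\gamma}T^\gamma$. Each token $i\le k$ present at time $t$ then has
$$Tq_{t+1,i}\ge\tfrac12(T/K_t)^{1-\gamma}\gtrsim T^{c(1-\gamma)/2}.$$
So w.o.p. no such token is ever lost, and
$$H_n\le\sum_ip_ie^{-(T+\pi nT)p_i}+e^{-T^a}\lesssim S_\tau^{-c}.$$

### F.3 The Later Stage

Now suppose $T+\pi nT>T^{(1+\beta)/2}$. Then $\pi\ge1/T$, $\pi nT\ge T$ and $n\ge T^{(\beta-1)/2}$.

**Step 1: Parameters.** Set
$$c_1=\frac{\beta-1}8,\qquad c_2=\frac{\beta+1}{2c_0},\qquad\omega=\min\Big(\frac{c_0c_1}2,\frac c8\Big),\qquad w=\lceil T^\omega\rceil.$$
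Fix $\eta\in(0,1/2)$ with $9\eta^2c_2\le\omega/2$. Put $Q=(\varepsilon T/\log T)^\beta$, where the constant $\varepsilon\in(0,1)$ is chosen last. Until then, implied constants do not depend on $\varepsilon$, although the threshold for "large $T$" may.

Choose $m\in[c_1\log T,c_2\log T]$ such that
$$\delta:=\mathbb P^m_{(1+\eta)m}(X_{3w}=0)=w\pi T/Q. \tag{7}$$
Such an $m$ exists by the intermediate value theorem. The right side lies in $[wT^{-\beta},T^{-(\beta-1)/2}]$. The probability is continuous in $m$. At the left endpoint it is at least $e^{-2m}=T^{-(\beta-1)/4}$. At the right endpoint it is at most $3wT^{-\beta-1}$, by Lemma F.1(a).

Note that $4w\le e^{c_0m}$ and $n\ge w^2$. Put $M=(1-\pi)T$ and $K^*=M/(m+1)\asymp T/\log T$.

**Step 2: Coupling.** Take independent unit-rate Poisson processes $\Pi_{t,i}$ and $\Pi'_{t,i}$. To generate $\mathcal D_t$, run them at speeds $(1-\pi)g_{t-1,i}$ and $\pi p_i$, respectively, until the time $\Gamma_t$ of the $T$-th point overall. This produces the correct law, and $\Gamma_t$ has the $\mathrm{Gamma}(T,1)$ distribution. For $i\le k$,
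$$N_{t,i}=\Pi'_{t,i}(\Gamma_t\pi p_i)+\Pi_{t,i}(\Lambda_tN_{t-1,i}^\gamma),\qquad\Lambda_t=(1-\pi)\Gamma_t/Z_{t-1}.$$

Let $\mathcal G$ be the event that, up to generation $n$:

- no blank occurs;
- for $t\ge1$, $|\Gamma_t-T|\le T^{2/3}$ and the number of synthetic samples is within $T^{2/3}$ of $M$;
- the real samples of each dataset contain $O(T^{1/\beta})$ distinct tokens.

This event holds w.o.p. On $\mathcal G$, if $K_t\le K^*$, subadditivity of $x^\gamma$ and Hölder's inequality give
$$Z_t\le(K^*)^{1-\gamma}(M+T^{2/3})^\gamma+O(T^{1-c(1-\gamma)})=M(m+1)^{\gamma-1}(1+o(1/m)).$$
Hence $\Lambda_{t+1}\ge m^{1-\gamma}$.

Let $t^*$ be the first time with $K_t>K^*$. Define independent chains
$$Y_{0,i}=0,\qquad Y_{t,i}=\Pi'_{t,i}(\alpha_i)+\Pi_{t,i}(\nu(Y_{t-1,i})),\qquad\alpha_i=\pi Tp_i/2.$$
By induction, on $\mathcal G$,
$$N_{t,i}\ge Y_{t,i}\qquad\text{for all }i\le k,\ t\le\min(t^*,n). \tag{8}$$

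**Step 3: The Error of the Independent Chains.** We claim that for $t\ge w^2$,
$$e_t:=\sum_ip_i\mathbb P(Y_{t,i}=0)\lesssim(\pi Tt)^{-c}+Q^{-c}. \tag{9}$$
Call $i$ *settled* at time $s$ if $s\geq w$ and $Y_{\cdot,i}>0$ throughout $[s-w,s]$. Let $o_s$ be the probability that it is not settled.

First, the probability of being settled at $s$ but not at $s+2w$ is at most $2\delta$. By Lemma F.1(c), the chain stays in $(0,(1+\eta)m)$ throughout $[s-w,s]$ with probability at most
$$(1-T^{-\omega/2})^{\lfloor w/(\ell+1)\rfloor}\le\delta.$$
After its first visit to $[(1+\eta)m,\infty)$ in that interval, it hits zero within $3w$ steps with probability at most $\delta$. This uses (7), monotonicity and the strong Markov property.

Second, whatever the past at time $s$, the token is settled at $s+2w$ with probability at least $b_i=(1-e^{-\alpha_iw})/2$. It suffices that an arrival from $\Pi'$ occurs in $(s,s+w]$ and that the chain then survives $2w$ steps. Lemma F.1(a) bounds the latter probability.

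Together these give $o_{s+2w}\le(1-b_i)o_s+2\delta$. For $s+2w\le t$, neither estimate uses arrivals at time $t$. Both therefore hold conditionally on $\Pi'_{t,i}(\alpha_i)=0$, which is necessary for $Y_{t,i}=0$. Thus
$$\mathbb P(Y_{t,i}=0)\le e^{-\alpha_i}\min\big\{1,\ e^{-b_it/(4w)}+2\delta/b_i\big\}.$$

If $\alpha_iw\le1$, then $b_i\ge\alpha_iw/4$. The bound is then at most $e^{-\alpha_it/16}+\min(1,16/(Qp_i))$, and (4) applies.

If $\alpha_iw>1$, then $b_i\ge1/4$ and the bound is at most $9\delta e^{-\alpha_i}$. These tokens contribute at most a constant times
$$\delta(\pi T)^{-c}=w(\pi T)^{1/\beta}/Q\le Q^{-c},$$
because $\omega<c$. This proves (9).

**Step 4: The Loop Does Not Overfill.** We show that $t^*>n$ w.o.p.

By (∗), w.o.p. only $O(Q^{1/\beta})=O(\varepsilon K^*)$ tokens appear up to time $t_1=2Q/(\pi T)$. For small $\varepsilon$, this gives $t^*>t_1$.

Fix an integer $v\in(t_1,n]$ and put
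$$W=\lceil Q/(\pi Tm^2)\rceil,\qquad s=v-W,\qquad \mathcal B=\mathcal G\cap\{t^*=v\}.$$
Then $W\ge w^2$, $W\delta/w\asymp m^{-2}$ and $v-2W\ge Q/(\pi T)$. We will show that $\mathcal B$ is incompatible with events that hold w.o.p. All auxiliary chains below have deterministic parameters, and we never condition on $\mathcal B$.

*Few tokens arrive.* For $t\in[v-2W,v)$, let $A_t$ count the $i$ such that $Y_{t,i}=0$ and $\Pi'_{r,i}(2\pi Tp_i)>0$ for some $r\in(t,v]$. This is a sum of independent indicators. By (9), its mean is at most $4\pi TWe_t\lesssim Q^{1/\beta}/m^2$. So w.o.p., for all these $t$,
$$A_t\le C_1\varepsilon K^*/m^2. \tag{10}$$
On $\mathcal B$, (8) shows that $A_t$ bounds the number of tokens $i\le k$ absent at $t$ and present at $v$. Since $K_v>K^*$, it follows that $K_t\ge K^*(1-1/m)$ throughout $[v-2W,v)$.

*The normalizer is large.* Let $t\in[s,v)$. For each token $i\le k$ present at time $t-\ell$, start a chain at that time from state $1$, with parameter $m$, driven by $\Pi_{\cdot,i}$. Given the past at $t-\ell$, these chains are independent. On $\mathcal B$ they lie below the true counts.

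For independent nonnegative $\xi_j$, the inequality $e^{-x}\le1-x+x^2/2$ gives
$$\mathbb P\Big(\sum_j\xi_j\le\sum_j\mathbb E\xi_j-y\Big)\le\exp\Big(-\frac{y^2}{2\sum_j\mathbb E\xi_j^2}\Big).$$
Apply this to the $\gamma$-th powers of the chains at time $t$, with $y=K_{t-\ell}m^{\gamma-1}$, whenever $K_{t-\ell}\ge K^*(1-1/m)$. By Lemma F.1(b), w.o.p. $\mathcal B$ implies $Z_t\ge K^*m^\gamma(1-O(1/m))$. It therefore implies
$$\Lambda_{t+1}\le(m+B)^{1-\gamma}\qquad(s\le t<v), \tag{11}$$
for a constant $B$ independent of $\varepsilon$.

*Many tokens are lost.* Take $\lfloor W/(4w)\rfloor$ disjoint blocks of $4w$ steps in $(s,v]$. For each token $i$ and each block, start a fresh chain from state $T$, with parameter $m+B$, driven by $\Pi_{\cdot,i}$.

By (6) and Markov's inequality, this chain is at most $(1+\eta)m$ after $w$ steps with probability at least $\eta/2$. By Lemma F.2 and (7), it is absorbed within its block with probability at least $\eta b\delta/2$.

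Call $i$ *marked* if one of its chains is absorbed and $\Pi'_{r,i}(2\pi Tp_i)=0$ for all $r\in(s,v]$. For $i>K^*/2$ we have $\pi TWp_i\lesssim m^{-2}$. Such a token is therefore marked with probability $\gtrsim W\delta/w\asymp m^{-2}$. The marks are independent of each other and of the past at time $s$.

If $K_s\ge K^*(1-1/m)$, at least $K^*/3$ tokens with $K^*/2<i\le k$ are present at time $s$. By Chernoff's bound, w.o.p. at least $c_3K^*/m^2$ of them are marked, with $c_3>0$ independent of $\varepsilon$.

On $\mathcal B$, a marked token receives no real sample in $(s,v]$. By (11), its count lies below each of its block chains. It is therefore absent at time $v$.

*Conclusion.* Combining this with (10), w.o.p. $\mathcal B$ implies
$$K_v\le K_s+(C_1\varepsilon-c_3)K^*/m^2.$$
Choose $\varepsilon<c_3/C_1$. Then $K_v<K_s\le K^*$, which contradicts $t^*=v$. A union bound over $v\le n$ shows that $t^*>n$ w.o.p.

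Finally, (8) and (9) give
$$H_n\le e_n+e^{-T^a}\lesssim(\pi nT)^{-c}+(T/\log T)^{-(\beta-1)}\asymp S_\tau^{-c}.$$
This proves (5) and completes the proof of Theorem 2.1. ∎
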